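# SPARSE REPRESENTATION USING SHEARLETS WITHOUT CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparsity theorems for shearlets concern frames assembled from pieces of an affine system, each cut down to a cone of frequencies. We ask what happens if nothing is cut, so that the frame consists of all dilates, shears and translates of one smooth band-limited window. Let $f$ be a function on the unit square which is $C^2$ on either side of a star-shaped $C^2$ curve, and let $f_N$ be its reconstruction from the $N$ largest coefficients. We prove that, for almost every orientation of the frame and every $\delta>0$,
$$\|f-f_N\|_2^2=O\big(N^{-2}(\log N)^{6+\delta}\big),$$
which is optimal apart from the logarithm. For a disc the exact order is $N^{-2}(\log N)^3$ in every orientation. In a fixed orientation, however, the worst error over such functions (with a large enough fixed bound on the edge) has order $N^{-4/5}$, which is worse than for wavelets. For $4/5\le r<2$, the orientations in which the decay exponent of a given $f$ is at most $r$ have Hausdorff dimension at most $(5r-4)/(2r+2)$, and this bound is attained. For compactly supported functions on $\mathbb R^d$ and $0<p<2$, $\ell^p$ sparsity passes from the cone-adapted frame to almost every rotation of the uncut frame precisely when $p>2(d-1)/(d+1)$.

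**Key words.** affine systems, directional bias, exceptional sets, nonlinear approximation, shearlets

**AMS subject classifications.** 42C15, 42C40, 41A25, 28A78

## 1. Introduction.

A representation of images is useful for compression and estimation when a few of its terms carry most of the information. The standard test is the class of functions of two variables which are $C^2$ on either side of a $C^2$ curve. Keeping $N$ wavelet coefficients of such a function leaves a squared $L^2$ error of order $N^{-1}$, whereas the benchmark for the class is $N^{-2}$ [4]. Candès and Donoho [2] obtained the bound $N^{-2}(\log N)^3$ with curvelets, and Guo and Labate [7] obtained it with shearlets. Later work extended the theory to compactly supported generators [14], to three dimensions [8, 13], and to general parabolic molecules [6].

Much of the appeal of shearlets is algebraic. They originate in the affine system with composite dilations [9]
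$$\{2^{3j/2}\psi(B^\ell A^jx-k):\ j,\ell\in\mathbb Z,\ k\in\mathbb Z^2\},\qquad A=\begin{pmatrix}4&0\\0&2\end{pmatrix},\quad B=\begin{pmatrix}1&1\\0&1\end{pmatrix}.\tag{1.1}$$
For the window of [7], this is already a Parseval frame of $L^2(\mathbb R^2)$. Yet the sparsity theorem of [7] is not about (1.1). One first discards all elements with $j<0$ or $|\ell|>2^j$, and then adds a second copy with the variables exchanged and a low-pass system. The result is called the cone-adapted frame.

The reason for cutting is that (1.1) is directionally biased: its elements become parallel to the $x_1$ axis only in the limit. The uncut systems have their own smoothness spaces, the shearlet coorbit spaces [3]. These need not be rotation invariant [5], and they are compared with the cone-adapted spaces in [15]. Because of the bias, the uncut systems are regarded as unsuitable for approximating functions with edges; see [18, Sec. 1.2]. We know of no estimate, positive or negative, that measures the loss.

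The purpose of this paper is to measure it. The bias can indeed make (1.1) worse than a wavelet basis. But for any given image in the class, and almost every choice of coordinate axes, it costs at most a power of $\log N$. We also determine how large the set of unfavorable choices can be.

The upper bounds start from the cone-adapted estimates of [7], and use band-limited versions of the molecules of [1, 6]. Those papers compare systems whose frequency tiles have comparable shapes. Here the tiles degenerate along a hyperplane, and the main task is to track the degeneration. Our lower bounds for arbitrary $N$-term approximation count frequency tiles, in the spirit of Schäfer's bounds for $\alpha$-curvelets [17]. The treatment of exceptional orientations is modelled on the projection theorems of Kaufman and Mattila [11, 12].

**1.1. Notation.** Points $x$ are columns, frequencies $\xi=(\xi_1,\xi')$ are rows, and $\hat f(\xi)=\int f(x)e^{-2\pi i\xi x}dx$. We write $X\lesssim Y$ for $X\le CY$, and $X\approx Y$ when $X\lesssim Y\lesssim X$. The $n$-th largest modulus in a sequence $c$ is $|c|_{(n)}$. The group $SO(d)$ carries its Haar probability measure $dR$. Throughout, $N\ge2$.

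**1.2. Shearlets.** Let $d\ge2$. As in [7], take $\hat\psi_1,\hat\psi_2\in C^\infty(\mathbb R)$, supported in $\{\frac1{16}\le|t|\le\frac12\}$ and $[-1,1]$ respectively, with
$$\sum_{j\in\mathbb Z}|\hat\psi_1(4^{-j}t)|^2=1\quad(t\ne0),\qquad\sum_{n\in\mathbb Z}|\hat\psi_2(t-n)|^2=1.\tag{1.2}$$
The window $\hat\psi(\eta)=\hat\psi_1(\eta_1)\prod_{i\ge2}\hat\psi_2(\eta_i/\eta_1)$ is supported in
$$U=\{\eta:\ \tfrac1{16}\le|\eta_1|\le\tfrac12,\ |\eta_i|\le|\eta_1|\text{ for all }i\}.$$
Let $A=\operatorname{diag}(4,2,\dots,2)$ and $B_\ell=\begin{pmatrix}1&\ell\\0&\mathrm{Id}\end{pmatrix}$. For an orthogonal matrix $R$ and $\mu=(j,\ell,k)\in M=\mathbb Z\times\mathbb Z^{d-1}\times\mathbb Z^d$, put
$$\psi^R_\mu(x)=2^{j(d+1)/2}\psi(Gx-k),\qquad G=G^R_{j,\ell}=B_\ell A^jR^{-1}.\tag{1.3}$$
We call $R$ the **orientation** of this system, and the first column $e_R$ of $R$ its **axis**. The coefficients $c^R_\mu(f)=\langle f,\psi^R_\mu\rangle$ satisfy
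$$c^R_\mu(f)=2^{j(d+1)/2}\int_U\hat f(\eta G)\,\overline{\hat\psi(\eta)}\,e^{2\pi i\eta k}\,d\eta.\tag{1.4}$$
Since $U\subset[-\frac12,\frac12]^d$, it follows that
$$\sum_k|c^R_{j,\ell,k}(f)|^2=\int|\hat f(\xi)|^2\,|\hat\psi(\xi G^{-1})|^2\,d\xi.\tag{1.5}$$
By (1.2), the system (1.3) is therefore a Parseval frame of $L^2(\mathbb R^d)$.

The Fourier transform of $\psi^R_\mu$ is supported in the **tile** $W^R_{j,\ell}=UG$, which has volume $\approx2^{j(d+1)}$. For fixed $R$, no point lies in more than $2\cdot3^{d-1}$ tiles. If $\xi=\eta G$, then $\xi R=(4^j\eta_1,\,2^j(\eta'+\eta_1\ell))$. Hence, on $W^R_{j,\ell}$,
$$|\xi e_R|\approx4^j,\qquad1+|\xi|\approx\lambda_{j,\ell}:=1+4^j+2^j|\ell|.\tag{1.6}$$

Let $P_i$ be the matrix exchanging the first and the $i$-th coordinates. The **cone-adapted coefficients** $s(f)$ are the numbers $c^{P_i}_\mu(f)$ with $1\le i\le d$, $j\ge0$ and $|\ell|_\infty\le2^j$.

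**1.3. Main results.** Let $\mathcal E^2(\kappa)$ consist of the functions $f=f_0+f_1\chi_\Omega$ of the following kind. The functions $f_0,f_1$ are supported in $[0,1]^2$ and have $C^2$ norm at most 1. The set $\Omega\subset[0,1]^2$ is star-shaped, with a $C^2$ radius function taking values in $[\kappa^{-1},1-\kappa^{-1}]$ whose second derivative is bounded by $\kappa$. This is the class of [2, 7], with the radius kept away from zero.

We denote by $f^R_N$ the sum of the terms $c^R_\mu(f)\psi^R_\mu$ with the $N$ largest coefficients; ties may be broken in any way. We denote by $\sigma^R_N(f)$ the $L^2$ distance from $f$ to the set of all linear combinations of $N$ elements of (1.3). Then
$$\sigma^R_N(f)^2\le\|f-f^R_N\|_2^2\le\sum_{n>N}|c^R(f)|_{(n)}^2.\tag{1.7}$$
In the first three theorems, $d=2$.

**Theorem 1.1.** *Let $f\in\mathcal E^2(\kappa)$. For almost every $R\in SO(2)$ and every $\delta>0$, there is a constant $C=C(f,R,\delta)$ such that*
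$$\|f-f^R_N\|_2^2\le C\,N^{-2}(\log N)^{6+\delta}.$$

For smooth edges we can identify good orientations and find the exact order.

**Theorem 1.2.** *Let $f\in\mathcal E^2(\kappa)$, with $f_0,f_1$ and $\partial\Omega$ of class $C^\infty$. Suppose that $\partial\Omega$ has nonzero curvature at each point where its tangent is parallel to $e_R$, and that $f_1$ is nonzero at one or more of these points. Then, with constants depending on $f$ and $R$,*
$$\sigma^R_N(f)^2\approx\|f-f^R_N\|_2^2\approx N^{-2}(\log N)^3.$$
*The upper bound does not require the condition on $f_1$.*

By Sard's theorem, the curvature condition holds for almost every $R$. For a disc it holds for all $R$. To describe the remaining orientations, let
$$r(f,R)=\sup\{r:\|f-f^R_N\|_2^2=O(N^{-r})\},\qquad\mathcal B_r(f)=\{R\in SO(2):r(f,R)\le r\}.$$

**Theorem 1.3.** *There is an absolute constant $\kappa_0$ such that the following hold for $\kappa\ge\kappa_0$.*

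(i) *Uniformly in $R\in SO(2)$,*
$$\sup_{f\in\mathcal E^2(\kappa)}\|f-f^R_N\|_2^2\approx N^{-4/5}.$$

(ii) *If $4/5\le r<2$, then every $f\in\mathcal E^2(\kappa)$ satisfies*
$$\dim_H\mathcal B_r(f)\le\frac{5r-4}{2r+2}.$$
*For each such $r$, there is an $f\in\mathcal E^2(\kappa)$ for which $\mathcal B_r(f)$ is nonempty and equality holds.*

The last result involves no image model. It shows that, in a typical orientation, the uncut frame matches the cone-adapted frame up to a critical exponent, and no further.

**Theorem 1.4.** *Let $d\ge2$ and $p_d=2(d-1)/(d+1)$, and let $f\in L^2(\mathbb R^d)$ have compact support.*

(i) *If $p_d<p<2$, then $s(f)\in\ell^p$ if and only if $c^R(f)\in\ell^p$ for almost every $R\in SO(d)$. Moreover,*
$$\int_{SO(d)}\|c^R(f)\|_{\ell^p}^p\,dR\le C\big(\|f\|_2^p+\|s(f)\|_{\ell^p}^p\big),\tag{1.8}$$
*where $C$ depends only on $p$, $\psi$ and a ball containing the support of $f$.*

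(ii) *If $f\ne0$, there is a finite set of axes outside which $\sigma^R_N(f)^2\ge c\,N^{-2/(d-1)}$ for some $c=c(f,R)>0$. For these $R$, we have $c^R(f)\notin\ell^{p_d}$.*

By (1.4), a function in $C_0^\infty$ has $s(f)\in\ell^p$ for all $p>0$, so the range in (i) is sharp. In the plane $p_2=2/3$, which is exactly the sparsity exponent of an edge. This coincidence is what makes Theorem 1.1 possible.

**1.4. Analysis of the shearlet coefficients.** We sort the tiles by their relative distance to the hyperplane $\xi e_R=0$. For $h=0,1,2,\dots$, the $h$-th **layer** is
$$M_h=\{(j,\ell,k):\ 4^h\le4^{-j}\lambda_{j,\ell}<4^{h+1}\}.$$
The layers partition $M$, and the cone-adapted indices occupy finitely many of them. By (1.6), on a tile of layer $h$,
$$|\xi e_R|\approx4^j\approx4^{-h}(1+|\xi|).\tag{1.9}$$

For $\lambda\ge1$ and a unit row vector $\omega$, let $D$ be the symmetric matrix with eigenvalue $\lambda^{-1}$ on $\omega$ and eigenvalue $\lambda^{-1/2}$ on $\omega^\perp$. Fix constants $K,K_0,K_1,\dots$. We call $a$ a **$(\lambda,\omega)$-atom** if, for some $y\in\mathbb R^d$,
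$$\hat a(\xi)=\lambda^{-(d+1)/4}\,b(\xi D)\,e^{-2\pi i\xi y},\qquad\|b\|_{C^n}\le K_n\ \text{ for all }n,\tag{1.10}$$
and $\hat a$ is supported in
$$Q(\lambda,\omega)=\{\xi:\ |\xi D|\le K,\ 1+|\xi|\ge\lambda/K\}.$$

An **atomic expansion** is a series $f=\sum_{\nu\ge0}s_\nu\gamma_\nu$ with $s\in\ell^2$, in which the $\gamma_\nu$ are $(\lambda_\nu,\omega_\nu)$-atoms with common constants and form a Bessel sequence. We also require that $\lambda_0=1$, and that $\hat\gamma_\nu(\xi)=0$ for $|\xi|<1/K$ when $\nu\ge1$.

The next two results are proved in Section 2.1.

**Theorem 1.5.** *Let $a$ be a $(\lambda,\omega)$-atom, and put $\rho=\max(4^{-h},\lambda^{-1/2})$. For every $p>0$,*
$$\sum_{\mu\in M_h}|c^R_\mu(a)|^p\le C_p\,2^{h(d-1)}\,2^{-hp(d+1)/2}\,w,\qquad w=\rho^{-1}\mathbf 1\{|\omega e_R|\le C_0\rho\}.\tag{1.11}$$
*The constants $C_p$ and $C_0\ge1$ are independent of $\lambda,\omega,y,h$ and $R$.*

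For $a=\gamma_\nu$ we write $w=w_{\nu,h}(e_R)$. Its mean over $R$ is bounded. Thus, on average, layer $h$ turns an atom into at most about $2^{h(d-1)}$ coefficients of size $2^{-h(d+1)/2}$. These two factors balance at $p=p_d$.

**Proposition 1.6.** *Let $f\in L^2(\mathbb R^d)$ be nonzero and supported in a fixed ball.*

(i) *There is an atomic expansion of $f$, with constants independent of $f$, whose coefficients are $s_0=\|f\|_2$ and the cone-adapted coefficients $s(f)$. A coefficient of scale $j$ has $\lambda_\nu=4^j$.*

(ii) *If $R_1,\dots,R_d$ have linearly independent axes, there is an atomic expansion of $f$ whose coefficients, apart from $s_0$, form a subfamily of $(c^{R_i}_\mu(f))_{i,\mu}$.*

Now let $d=2$ and $f\in\mathcal E^2(\kappa)$, and take the expansion in (i). From [7, Corollary 1.5 and (1.14)], applied in both cones, we use the following bounds. For each $\lambda=4^j$ and $\epsilon>0$,
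$$\#\{\nu:\lambda_\nu=\lambda,\ |s_\nu|>\epsilon\}\lesssim\epsilon^{-2/3},\qquad|s_\nu|\lesssim\lambda_\nu^{-3/4},$$
uniformly on $\mathcal E^2(\kappa)$. After dividing $f$ by a constant, we may assume that $|s_\nu|\le1$. For $i\ge1$, let $\Lambda_i=\{\nu:2^{-i}<|s_\nu|\le2^{1-i}\}$. The two bounds imply
$$\#\Lambda_i\lesssim i\,2^{2i/3},\qquad\sum_{\lambda_\nu=\lambda}|s_\nu|^q\le C_q\,\lambda^{1/2-3q/4}\quad(q>2/3).\tag{1.12}$$

To count coefficients, we use the countably subadditive functional
$$\Phi_\epsilon(c)=\sum_\mu\min(|c_\mu|/\epsilon,1).$$
If $\Phi_\epsilon(c)\le N$, then at most $N$ entries exceed $\epsilon$, and the squares of the others add up to at most $N\epsilon^2$. Choosing $\epsilon$ to be a large multiple of $N^{-3/2}(\log N)^{3\beta/2}$ in (1.7), we obtain
$$\Phi_\epsilon(c^R(f))\lesssim\epsilon^{-2/3}\big(\log\tfrac1\epsilon\big)^\beta\ \ (\epsilon\le\tfrac12)\quad\Longrightarrow\quad\|f-f^R_N\|_2^2\lesssim N^{-2}(\log N)^{3\beta}.\tag{1.13}$$
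Put $\vartheta(t)=\min(t,t^{1/2})$, so that $\min(t,1)\le\vartheta(t)$. Subadditivity and Theorem 1.5, with $p=1$ and $p=\frac12$, give
$$\Phi_\epsilon\big(c^R(f)|_{M_h}\big)\lesssim\sum_{i\ge1}2^h\,\vartheta\big(2^{-i-3h/2}/\epsilon\big)\sum_{\nu\in\Lambda_i}w_{\nu,h}(e_R).\tag{1.14}$$

**Proof of Theorem 1.1.** For a unit vector $z$, define
$$F_i(z)=2^{-2i/3}\sup_h\sum_{\nu\in\Lambda_i}w_{\nu,h}(z).$$
For $u>0$, summing two geometric series gives $\sum_{h\ge0}2^h\vartheta(2^{-3h/2}u)\lesssim u^{2/3}\min(1,u^{1/3})$. Hence (1.14) yields
$$\Phi_\epsilon(c^R(f))\lesssim\epsilon^{-2/3}\sum_{i\ge1}F_i(e_R)\min\big(1,(2^{-i}/\epsilon)^{1/3}\big).\tag{1.15}$$

We bound $F_i$ by a maximal function. On the unit circle, let
$$u_i(z)=\sum_{\nu\in\Lambda_i}\lambda_\nu^{1/2}\,\mathbf 1\{|\omega_\nu z|\le C_0\lambda_\nu^{-1/2}\}.$$
Each term has integral $\approx1$. If $4^{-h}\le\lambda_\nu^{-1/2}$, then $w_{\nu,h}$ equals the $\nu$-th term. Otherwise, whenever $w_{\nu,h}(z)\ne0$, the arc of radius $C4^{-h}$ about $z$ contains at least half the mass of that term. So $w_{\nu,h}(z)=4^h$ is at most a constant times the average of the term over this arc.

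It follows that $F_i\lesssim2^{-2i/3}\mathcal Mu_i$ almost everywhere, where $\mathcal M$ is the Hardy–Littlewood maximal operator. Its weak type $(1,1)$ and (1.12) imply $\int F_i^\alpha\le C_\alpha i^\alpha$ for $0<\alpha<1$. Given $\delta>0$, choose $\alpha$ with $\alpha(1+\delta)>1$. Then
$$\int\Big(\sum_ii^{-2-\delta}F_i\Big)^\alpha\lesssim\sum_ii^{-\alpha(1+\delta)}<\infty.$$
Thus $\sum_ii^{-2-\delta}F_i(e_R)$ is finite for almost every $R$. For these $R$, (1.15) gives
$$\Phi_\epsilon(c^R(f))\lesssim\epsilon^{-2/3}\sup_i\,i^{2+\delta}\min\big(1,(2^{-i}/\epsilon)^{1/3}\big)\lesssim\epsilon^{-2/3}\big(\log\tfrac1\epsilon\big)^{2+\delta}.$$
Apply (1.13), and let $\delta$ run through a sequence tending to zero. □

## 2. Proofs.

**2.1. Proofs of Theorem 1.5 and Proposition 1.6.** Both rest on the following geometric fact.

**Lemma 2.1.** *If $W^R_{j,\ell}$ meets $Q(\lambda,\omega)$, then $\lambda_{j,\ell}\approx\lambda$ and $\|G^R_{j,\ell}D\|\lesssim1$.*

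**Proof.** On $Q(\lambda,\omega)$ we have $1+|\xi|\approx\lambda$, so the first claim follows from (1.6). The last $d-1$ rows of $G$ have length $2^j\lesssim\lambda^{1/2}$, and $\|D\|\le\lambda^{-1/2}$. So the last $d-1$ rows of $GD$ are bounded. Also $|\eta GD|\le K$ for some $\eta\in U$. Since $|\eta_1|\ge\frac1{16}$, the first row is bounded as well. □

**Proof of Theorem 1.5.** Only tiles meeting $Q(\lambda,\omega)$ contribute. Such a tile of layer $h$ has $4^j\approx4^{-h}\lambda$, and by (1.4),
$$c^R_\mu(a)=(4^j/\lambda)^{(d+1)/4}\int_Ub(\eta GD)\,\overline{\hat\psi(\eta)}\,e^{2\pi i\eta(k-Gy)}\,d\eta.$$
By Lemma 2.1 and integration by parts, the integral is $O((1+|k-Gy|)^{-n})$ for every $n$. So each tile contributes at most $C_p2^{-hp(d+1)/2}$ to the sum in (1.11).

We now count these tiles. By Lemma 2.1 and (1.9), they lie in
$$\{\xi:\ |\xi D|\le C,\ |\xi e_R|\le C4^{-h}\lambda\}.$$
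Substitute $\zeta=\xi D$ and use $|D^{-1}e_R|\ge\lambda^{1/2}$. This shows that the set has volume
$$\lesssim\lambda^{(d+1)/2}\min(1,4^{-h}\lambda^{1/2})=\lambda^{(d+1)/2}\,4^{-h}\rho^{-1}.$$
The tiles have bounded overlap and volume $\approx2^{-h(d+1)}\lambda^{(d+1)/2}$. Their number is therefore $O(2^{h(d-1)}\rho^{-1})$.

It remains to show that there are no such tiles unless $|\omega e_R|\le C_0\rho$. For bounded $\lambda$, this condition always holds if $C_0$ is large. For large $\lambda$, a point of $Q(\lambda,\omega)$ has the form $\xi=t\omega+O(\lambda^{1/2})$ with $|t|\approx\lambda$. If it also lies in a tile of layer $h$, then $\lambda|\omega e_R|\lesssim4^{-h}\lambda+\lambda^{1/2}$, as required. □

**Proof of Proposition 1.6.** In case (i), put $R_i=P_i$, and let $\Pi$ be the set of pairs $(j,\ell)$ with $j\ge0$ and $|\ell|_\infty\le2^j$. In case (ii), let $\Pi$ be the set of pairs in the layers $h\le h_0$, with $h_0$ large. Define
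$$S(\xi)=\sum_{i=1}^d\sum_{(j,\ell)\in\Pi}\big|\hat\psi\big(\xi(G^{R_i}_{j,\ell})^{-1}\big)\big|^2.$$
This sum is locally finite, and $1\le S\le d$ outside a ball. In case (i), apply (1.2) in the cone of the largest coordinate of $\xi$. In case (ii), some $i$ has $|\xi e_{R_i}|\gtrsim|\xi|$. By (1.9), if $|\xi|\ge1$, all tiles of that orientation containing $\xi$ then occur in the sum.

Choose $\chi\in C_0^\infty$ equal to 1 on a larger ball about the origin. For $(j,\ell)\in\Pi$, set
$$\hat\gamma_\nu=(1-\chi)S^{-1}\hat\psi^{R_i}_\mu,\qquad s_\nu=c^{R_i}_\mu(f),$$
and put $\hat\gamma_0=\chi\hat f/\|f\|_2$. The $\gamma_\nu$ form a Bessel sequence. By (1.5), the frame operator of the selected shearlets is the Fourier multiplier $S$, so $f=\sum s_\nu\gamma_\nu$. Compact support of $f$ makes $\gamma_0$ an atom with $\lambda_0=1$.

To treat the other $\gamma_\nu$, note that $4^j\approx\lambda_{j,\ell}$ on $\Pi$. Put $\lambda=\max(1,4^j)$, and let $\omega$ be the direction of the first row of $G$. Then $GD$ has bounded rows and determinant of modulus $\approx1$. Its inverse is thus bounded, and $\psi^{R_i}_\mu$ is a $(\lambda,\omega)$-atom.

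If another selected tile $UG'$ meets $UG$, Lemma 2.1 shows that $G'D$ is bounded and that $|\det G'D|\approx1$. Hence $G(G')^{-1}=(GD)(G'D)^{-1}$ is bounded. By bounded overlap, all derivatives of $\eta\mapsto S(\eta G)$ are uniformly bounded on $U$. The same holds for $\chi(\eta G)$, since only finitely many selected tiles meet the support of $\chi$. So multiplication by $(1-\chi)S^{-1}$ preserves the form (1.10), with new common constants. □

**2.2. Proof of Theorem 1.2.** For any fixed $h_0$, we have $w_{\nu,h}\le4^{h_0}$ on the layers $h\le h_0$. By (1.12) and (1.14), their contribution to $\Phi_\epsilon(c^R(f))$ is
$$\lesssim\sum_ii\,2^{2i/3}\,\vartheta(2^{-i}/\epsilon)\lesssim\epsilon^{-2/3}\log\tfrac1\epsilon.\tag{2.1}$$

For the rest of the proof, choose coordinates in which $R=\mathrm{Id}$. By the curvature assumption, $\partial\Omega$ has finitely many points $y_n$ with a horizontal tangent. For $\xi$ in a narrow cone $\Gamma=\{|\xi_1|\le c|\xi_2|\}$, the points with normal parallel to $\xi$ are smooth perturbations $y_n(\xi)$ of these.

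We use the classical expansion obtained from the divergence theorem and stationary phase [10, Sec. 7.7]. For $\xi\in\Gamma$ with $|\xi|\ge1$,
$$\hat f(\xi)=\sum_nb_n(\xi)\,e^{-2\pi i\phi_n(\xi)},\qquad|\partial^\alpha b_n(\xi)|\le C_\alpha|\xi|^{-3/2-|\alpha|}.\tag{2.2}$$
Here $\phi_n(\xi)=\xi\,y_n(\xi)$ is smooth, odd and homogeneous of degree one, and $\nabla\phi_n=y_n(\xi)$. Rapidly decreasing terms have been absorbed in $b_1$. If $\varkappa$ denotes the curvature, then
$$|b_n(\xi)|=(2\pi)^{-1}|f_1(y_n(\xi))|\,|\varkappa(y_n(\xi))|^{-1/2}\,|\xi|^{-3/2}+O(|\xi|^{-5/2}).\tag{2.3}$$

*Upper bound.* We claim that, if $h_0$ is large, every tile in a layer $h>h_0$ satisfies
$$\sum_k|c^R_{j,\ell,k}(f)|^p\le C_p\,(2^j/\lambda_{j,\ell})^{3p/2}=C_p\,(2^{-j}+2^j+|\ell|)^{-3p/2},\qquad p>0.\tag{2.4}$$
If $\lambda_{j,\ell}$ is bounded, so is $G$, and this follows from (1.4) and the smoothness of $\hat f$. Otherwise, by (1.9), the tile lies in the region where (2.2) holds. Since $\|G\|\lesssim\lambda_{j,\ell}$, all derivatives of $b_n(\eta G)$ are $O(\lambda_{j,\ell}^{-3/2})$ on $U$.

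Let $g_1,g_2$ be the rows of $G$, and put $\varphi(t)=\phi_n(g_1+tg_2)$ for $|t|\le1$. Then $\phi_n(\eta G)=\eta_1\varphi(\eta_2/\eta_1)$. Because $|g_2|^2=4^j\le\lambda_{j,\ell}$, we have
$$|\varphi^{(m)}(t)|\lesssim|g_2|^m\lambda_{j,\ell}^{1-m}\le1\qquad(m\ge2).$$
So $\phi_n(\eta G)$ differs from a linear function of $\eta$ by a function with uniformly bounded derivatives. The linear function only translates $k$ in (1.4), and integration by parts proves (2.4).

There are $O(i2^i)$ pairs with $2^{-j}+2^j+|\ell|\le2^i$. By (2.4) with $p=1$ and $p=\frac12$, the layers $h>h_0$ contribute
$$\lesssim\sum_ii\,2^i\,\vartheta(2^{-3i/2}/\epsilon)\lesssim\epsilon^{-2/3}\log\tfrac1\epsilon$$
to $\Phi_\epsilon$. Together with (2.1) and (1.13), this gives the upper bound.

*Lower bound.* Let $T$ be large. For each power $\lambda$ of 4 in $[T^{5/4},T^{3/2}]$, define
$$V_\lambda=[X,2X]\times[\lambda,2\lambda],\qquad X=\lambda^2/T^2.$$
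There are $\approx\log T$ of these rectangles. They are disjoint, and $T^{1/2}\le X\le T^{-1/2}\lambda$.

Integrate $|\hat f|^2$ against a fixed smooth bump with values in $[0,1]$, rescaled to $V_\lambda$. By (2.3) and the assumption on $f_1$, the diagonal terms from (2.2) give $\gtrsim X\lambda\cdot\lambda^{-3}=T^{-2}$. In each cross term, the phase has gradient $y_n(\xi)-y_{n'}(\xi)$, which is bounded away from zero, and Hessian $O(1/\lambda)$. One integration by parts bounds the term by $CX^{-1}T^{-2}$. Consequently
$$\int_V|\hat f|^2\gtrsim T^{-2}\log T,\qquad V=\bigcup_\lambda V_\lambda.$$

A tile meeting $V_\lambda$ has area $\approx X^{3/2}$, and $|\xi|\approx\lambda$ on it. It therefore carries at most $CX^{3/2}\lambda^{-3}=CT^{-3}$ of the last integral. The Fourier transform of any combination of $N$ shearlets vanishes outside $N$ tiles, so
$$\sigma^R_N(f)^2\ge c\,T^{-2}\log T-CNT^{-3}.$$
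Take $T$ to be a large multiple of $N/\log N$. This proves the lower bound for large $N$, and monotonicity of $\sigma^R_N$ gives it for all $N$. □

**2.3. Proof of Theorem 1.3.** We need two lemmas, one for the upper bounds and one for the lower bounds.

**Lemma 2.2.** *Let $d=2$ and $2/3<q\le2$, and put $\tau_\nu=|\omega_\nu e_R|+\lambda_\nu^{-1/2}$. Every atomic expansion satisfies, uniformly in $R$,*
$$\Big\|c^R\Big(\sum_\nu s_\nu\gamma_\nu\Big)\Big\|_{\ell^q}^q\lesssim\sum_\nu|s_\nu|^q\,\tau_\nu^{-3(2-q)/4}.$$

**Proof.** We have $w_{\nu,h}\lesssim\min(4^h,\tau_\nu^{-1})$. For $q\le1$, the claim follows from subadditivity, Theorem 1.5, and
$$\sum_{h\ge0}2^{h(1-3q/2)}\min(4^h,\tau_\nu^{-1})\lesssim\tau_\nu^{-3(2-q)/4}.$$
For $q=2$, it is the Bessel property. After the substitution $s_\nu=\tau_\nu^{-3/4}z_\nu$, the right side of the lemma becomes $\sum|z_\nu|^q\tau_\nu^{-3/2}$. This weight does not depend on $q$, so the Riesz–Thorin theorem covers $1<q<2$. □

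The unfavorable edges are fine sinusoidal gratings nearly parallel to the axis. Let $R_v$ be the rotation with axis $(1,v)^T/\sqrt{1+v^2}$.

**Lemma 2.3.** *There are constants $\delta_*,c,C_1>0$ with the following property. Let $I$ be an interval with $|I|\le1$, let $0<\delta\le\delta_*$ and $0<\theta\le\delta^2|I|$, and let $L$ be an affine function with slope $v_0\in[-1,1]$. Suppose that $f\in L^2(\mathbb R^2)$ takes values in $[0,1]$ and agrees with*
$$f_*=\mathbf 1\{x_2<L(x_1)+\delta\theta^2\cos(2\pi x_1/\theta)\}$$
*almost everywhere on $\{x_1\in I,\ |x_2-L(x_1)|\le|I|\}$. Let $|v-v_0|\le\theta$, and put*
$$\mathcal J_\theta(v)=\int_\Sigma|\hat f|^2,\qquad\Sigma=\{\xi:\ |\xi|\ge\theta^{-2}/C_1,\ |\xi_1+v\xi_2|\le C_1/\theta\}.$$
*If $N\mathcal J_\theta(v)\le c\,\delta^4|I|^2\theta^{-1/2}$, then $\|f-f^{R_v}_N\|_2^2\ge c\,\delta^3|I|\,\theta^2$.*

**Proof.** Fix Schwartz functions $u,H$ on $\mathbb R$ such that $\operatorname{supp}\hat u\subset[-1,1]$, $\int u=1$, $\operatorname{supp}\hat H\subset[\frac18,\frac14]$ and $H(0)=1$. Let $x_I$ be the center of $I$, put $\Delta=\delta|I|$, and define the test function
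$$g(x)=u\Big(\frac{x_1-x_I}\Delta\Big)\,e^{2\pi ix_1/\theta}\,H\Big(\frac{x_2-L(x_1)}{\theta^2}\Big).$$
Then $\|g\|_2^2\approx\Delta\theta^2$.

We first compute $\int f_*g$. Integration in $x_2$ produces the factor $\theta^2Z(x_1/\theta)$, where
$$Z(t)=\int_{-\infty}^{\delta\cos2\pi t}H=\text{const}+\delta\cos2\pi t+O(\delta^2).$$
Expand $Z$ in a Fourier series. Since $\Delta/\theta>1$, only the mode $e^{-2\pi it}$ survives the integration in $x_1$. Hence $\int f_*g=\Delta\theta^2(\delta/2+O(\delta^2))$. Where $f\ne f_*$, the argument of $u$ or of $H$ has modulus at least $1/(2\delta)$. So replacing $f_*$ by $f$ changes the integral by $O(\delta^2\Delta\theta^2)$. For small $\delta_*$, we obtain
$$|\langle f,g\rangle|\ge\delta\Delta\theta^2/4.\tag{2.5}$$

Next we bound the coefficients of $g$. We have
$$|\hat g(\xi)|=\Delta\theta^2\,\big|\hat u\big(\Delta(\xi_1+v_0\xi_2-1/\theta)\big)\big|\,|\hat H(\theta^2\xi_2)|.$$
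On the support of $\hat g$ we have $|\xi|\approx\theta^{-2}$ and, if $\delta_*\le\frac14$, also $|\xi_1+v\xi_2-1/\theta|\le1/(2\theta)$. By (1.6), a tile of orientation $R_v$ which meets this support has $4^j\approx1/\theta$ and is contained in $\Sigma$, for suitable $C_1$ and $\delta_*$.

For such a tile, $\hat g(\eta G)$ is supported in a strip $|\eta z-1|\le\theta/\Delta$, where $z=\theta G(1,v_0)^T$. This strip meets $U$, which lies in the unit disc, so $|z|\ge\frac12$. The strip therefore has width $O(\theta/\Delta)$, and (1.4) gives
$$|c^{R_v}_\mu(g)|\lesssim\theta^{-3/4}\cdot\Delta\theta^2\cdot\theta/\Delta=\theta^{9/4}.$$

By the Cauchy–Schwarz inequality and (1.5),
$$|\langle f^{R_v}_N,g\rangle|\lesssim\theta^{9/4}\big(N\mathcal J_\theta(v)\big)^{1/2}.$$
If $c$ is small, this is at most half the right side of (2.5). Thus
$$\|f-f^{R_v}_N\|_2^2\gtrsim\frac{(\delta\Delta\theta^2)^2}{\Delta\theta^2}=\delta^3|I|\,\theta^2.\qquad\square$$

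To use this lemma, we must close up a graph to form an admissible edge. Fix a smooth convex neighborhood of the center of $[0,1]^2$, lying within distance $\frac13$ of that center, whose upper boundary contains a horizontal segment. Let $I_0$ be a short closed interval interior to the projection of that segment. Every $E\in C^2(I_0)$ that is close enough in $C^2$ to the height of the segment extends to a small $C^2$ perturbation of the boundary.

Call the perturbed domain $\Omega_E$. Over $I_0$, and within vertical distance $2|I_0|$ of the graph, it coincides with $\{x_2<E(x_1)\}$. A fixed multiple of $\chi_{\Omega_E}$ belongs to $\mathcal E^2(\kappa_0)$, for an absolute constant $\kappa_0$. Since the perimeter is bounded, $f=\chi_{\Omega_E}$ satisfies $\|f(\cdot+y)-f\|_2^2\lesssim|y|$. Averaging over $|y|\le1/\lambda$ and using Plancherel's theorem gives
$$\int_{|\xi|\ge\lambda}|\hat f|^2\lesssim\lambda^{-1}.\tag{2.6}$$

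**Proof of Theorem 1.3(i).** Split the expansion of Proposition 1.6(i) as $f=f'+f''$, where $f'$ contains the terms with $\lambda_\nu\le\lambda_*$. Since $\tau_\nu\ge\lambda_\nu^{-1/2}$, Lemma 2.2 and (1.12) give
$$\|c^R(f')\|_{\ell^1}\lesssim\sum_{\lambda=4^j\le\lambda_*}\lambda^{-1/4}\lambda^{3/8}\lesssim\lambda_*^{1/8},\qquad\|c^R(f'')\|_{\ell^2}^2\lesssim\lambda_*^{-1}.$$
Removing the indices of the $N$ largest entries of $c^R(f')$, we find
$$\sum_{n>N}|c^R(f)|_{(n)}^2\lesssim\lambda_*^{1/4}N^{-1}+\lambda_*^{-1}.$$
The choice $\lambda_*=N^{4/5}$ proves the upper bound.

For the lower bound we may take $R=\mathrm{Id}$, since $\Omega_E$ can be built in rotated coordinates. Fix a small $\delta$, and let $E(x)=\text{const}+\delta\theta^2\cos(2\pi x/\theta)$ on $I_0$. By (2.6), $\mathcal J_\theta(0)\lesssim\theta^2$. So Lemma 2.3 applies when $\theta$ is a small multiple of $N^{-2/5}$, and gives a squared error $\gtrsim N^{-4/5}$. □

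**Proof of Theorem 1.3(ii).** Let $2/3<q<2/(r+1)$ and $\alpha=3(2-q)/4$. If $c^R(f)\in\ell^q$, then (1.7) gives $r(f,R)\ge2/q-1>r$. By Lemma 2.2, $\mathcal B_r(f)$ is therefore contained in the Borel set
$$Y_q=\Big\{R:\ \sum_\nu|s_\nu|^q\tau_\nu^{-\alpha}=\infty\Big\}.$$

Suppose that $\dim_HY_q>(10-9q)/4$. Since $0<(10-9q)/4<\alpha$, we can choose $t$ with
$$(10-9q)/4<t<\min(\alpha,\dim_HY_q).$$
By Frostman's lemma [16, Ch. 8], $Y_q$ carries a probability measure $m$ which gives mass $O(\varrho^t)$ to every arc of length $\varrho$. Then $\int\tau_\nu^{-\alpha}dm\lesssim\lambda_\nu^{(\alpha-t)/2}$, and (1.12) yields
$$\int\sum_\nu|s_\nu|^q\tau_\nu^{-\alpha}\,dm\lesssim\sum_{\lambda=4^j\ge1}\lambda^{(10-9q)/8-t/2}<\infty.$$
This contradicts the definition of $Y_q$. Letting $q\uparrow2/(r+1)$ gives the stated bound on the dimension.

For sharpness, put $t=(5r-4)/(2r+2)\in[0,1)$. In Appendix A we construct a function $E\in C^2(I_0)$, as close to a constant as we wish, a probability measure $m$ on a compact set $\mathcal K\subset[-1,1]$, and sequences $\theta_n\to0$, $\delta_n\le\delta_*$ and $l_n$, with these properties:

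(a) $\theta_n\le\delta_n^2l_n$, $\ \delta_n=\theta_n^{o(1)}$ and $l_n=\theta_n^{t+o(1)}$.

(b) Every interval of length $\varrho$ has $m$-measure $O(\varrho^t)$.

(c) For each $v\in\mathcal K$ and $n\ge1$, there is an interval of length $l_n$ on which $E(x)=L(x)+\delta_n\theta_n^2\cos(2\pi x/\theta_n)$. Here $L$ is affine, and its slope lies in $[-1,1]$ and within $\theta_n$ of $v$.

Let $f=\chi_{\Omega_E}$. For fixed $\xi$ and small $\theta$, the values $v\in[-1,1]$ for which $\xi\in\Sigma$ lie in an interval of length $O(\theta)$. Thus (b) and (2.6) give
$$\int\mathcal J_{\theta_n}(v)\,dm(v)\lesssim\theta_n^{2+t}.$$
By Fatou's lemma, for $m$-almost every $v$ there is a $C_v$ such that $\mathcal J_{\theta_n}(v)\le C_v\theta_n^{2+t}$ for infinitely many $n$. For these $n$, properties (a) and (c) and Lemma 2.3 provide integers $N_n=\theta_n^{t-5/2+o(1)}$ with
$$\|f-f^{R_v}_{N_n}\|_2^2\ge\theta_n^{2+t+o(1)}=N_n^{-r+o(1)},$$
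because $(2+t)/(5/2-t)=r$. Hence $R_v\in\mathcal B_r(f)$ for $m$-almost every $v$. By (b), any set of full $m$-measure has Hausdorff dimension at least $t$. □

**2.4. Proof of Theorem 1.4.** (i) We may assume that $f\ne0$. Take the expansion of Proposition 1.6(i), and write $g=\sum_{\nu\ge1}s_\nu\gamma_\nu$. We claim that, for arbitrary coefficients $s$ and $0<p\le2$,
$$\int_{SO(d)}\sum_{\mu\in M_h}|c^R_\mu(g)|^p\,dR\lesssim2^{h(d-1)-hp(d+1)/2}\,\|s\|_{\ell^p}^p.\tag{2.7}$$

For a unit vector $\omega$, the set $\{R:|\omega e_R|\le t\}$ has measure $O(t)$. So for $p\le1$, (2.7) follows from Theorem 1.5 and subadditivity. For $p=2$, recall that $\hat g$ vanishes on $\{|\xi|<1/K\}$. By (1.9), a frequency outside this ball lies in a tile of layer $h$ only for a set of $R$ of measure $O(4^{-h})$. By (1.5), the left side of (2.7) is then $\lesssim4^{-h}\|g\|_2^2\lesssim4^{-h}\|s\|_{\ell^2}^2$. The claimed operator norm is $2^{h(d-1)/p-h(d+1)/2}$, whose logarithm is affine in $1/p$. So the Riesz–Thorin theorem gives the remaining cases.

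By Theorem 1.5, the single term $s_0\gamma_0$ satisfies the same estimate for every $p$. For $p>p_d$ these bounds are summable in $h$, and (1.8) follows.

Conversely, suppose that $c^R(f)\in\ell^p$ for almost every $R$. Choose $d$ such rotations with independent axes. By Proposition 1.6(ii), $f$ has an atomic expansion with coefficients in $\ell^p$. For fixed $R$ and $h$, the map $s\mapsto c^R(\sum s_\nu\gamma_\nu)|_{M_h}$ is bounded on $\ell^p$. This follows from Theorem 1.5 for $p\le1$, from the Bessel property for $p=2$, and by interpolation in between. Apply this with $R=P_i$ to the finitely many layers containing the cone-adapted indices. We obtain $s(f)\in\ell^p$.

(ii) The function $\hat f$ is entire and not identically zero. If it vanishes on the hyperplane $\xi e_R=0$, then the linear form $\xi e_R$ divides its first nonzero homogeneous Taylor polynomial. This can happen for only finitely many axes.

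For any other axis, there is a ball $V$, centered on the hyperplane, on which $|\hat f|\ge c>0$. For small $t$, the set $V_t=\{\xi\in V:|\xi e_R|\le t\}$ has volume $\approx t$. A tile meeting $V_t$ has $4^j\le16t$, so its volume is $O(t^{(d+1)/2})$. If $t$ is a small multiple of $N^{-2/(d-1)}$, then $N$ tiles cover at most half of $V_t$. Therefore $\sigma^R_N(f)^2\gtrsim N^{-2/(d-1)}$.

Finally, if $c^R(f)$ belonged to $\ell^{p_d}$, the right side of (1.7) would be $o(N^{1-2/p_d})=o(N^{-2/(d-1)})$, a contradiction. □

**2.5. Additional Remarks.**

- By Theorem 1.4(ii), the power $N^{-2}$ in Theorem 1.1 cannot be improved for any nonzero $f$. We do not claim that the logarithmic exponent $6+\delta$ is sharp for $C^2$ edges. Theorem 1.2 shows that it cannot be lowered below 3.
- The orientation in Theorem 1.1 need not be adapted to the image: a rotation drawn at random works almost surely. The constant is not uniform, as Theorem 1.3 shows.
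- The closing remark of [7] predicts the rate $N^{-1}$ for surface discontinuities in three dimensions, for a system written with unrestricted scales and shears. The subsequent theorems [8, 13] concern systems restricted to pyramids. Since $p_3=1$, Theorem 1.4 connects the two settings. If a nonzero compactly supported $f\in L^2(\mathbb R^3)$ has $s(f)\in\ell^p$ for all $p>1$, then in almost every orientation the unrestricted system has squared error $O(N^{-1+\delta})$ for every $\delta>0$, and this error is at least $cN^{-1}$.
- The lower bounds for $\sigma^R_N$ use the compact support of $\hat\psi$. We have not treated windows with compact support in space.

## Appendix A. Construction of the edge $E$.

Fix $t\in[0,1)$. We construct the derivative $E'$ as the $C^1$ limit of functions $F_n$ on $I_0$. Let $\delta_n=2^{-n}\delta_0$, with $\delta_0\le\delta_*$ small. At stage $n$ there will be finitely many disjoint intervals, called *ramps*, of length $\theta_n/\delta_n$. On each ramp, $F_n$ is affine with slope $\delta_n$. Initially $I_0$ is the only ramp, $F_0$ vanishes at its left end, and $\theta_0=\delta_0|I_0|$.

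Given stage $n-1$, divide each ramp into $a_n=\lceil\theta_n^{-t}\rceil$ equal intervals $J$, and denote their length by $5l_n$. Since $t<1$, we can let $\theta_n$ decrease so rapidly that (a) holds.

For each $J$, let $v_J$ be the value of $F_{n-1}$ at its midpoint, and let $x_J$ be the left end of its fourth fifth. Choose smooth cutoffs $\zeta_1,\zeta_2$ with disjoint supports in the interior of $J$ and derivatives $O(1/l_n)$. They are to equal 1 on the second and fourth fifths of $J$, respectively. On $J$, define
$$F_n=(1-\zeta_1-\zeta_2)F_{n-1}+\zeta_1\Big(v_J-2\pi\delta_n\theta_n\sin\frac{2\pi x}{\theta_n}\Big)+\zeta_2\big(v_J+\delta_n(x-x_J)\big).$$
Outside the old ramps, put $F_n=F_{n-1}$. The new ramps are the intervals $[x_J,x_J+\theta_n/\delta_n]$. By (a), each lies in the fourth fifth of its $J$.

The three functions being joined are $O(\delta_n)$-Lipschitz, and each takes the value $v_J$ somewhere in $J$. Hence $\|F_n-F_{n-1}\|_{C^1}\lesssim\delta_n$. So $F_n$ converges in $C^1$ to a function of norm $O(\delta_0)$, and we let $E$ be a primitive of the limit.

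The function $F_n$ maps the new ramp in $J$ onto $[v_J,v_J+\theta_n]$, which lies in the interior of $F_{n-1}(J)$. Define
$$\mathcal K=\bigcap_n\bigcup_J\,[v_J,v_J+\theta_n].$$
The second fifth of $J$ is never modified again. On it, $E$ has the form required in (c), with $L$ of slope $v_J$. This proves (c).

Let $m$ be the probability measure on $\mathcal K$ which gives equal mass to all intervals $[v_J,v_J+\theta_n]$ of stage $n$. That mass is $(a_1\cdots a_n)^{-1}$, which for $n\ge2$ is at most $\min(\theta_n^t,\theta_{n-1}^t/a_n)$. The intervals $F_{n-1}(J)$ have length $\theta_{n-1}/a_n$ and disjoint interiors. So an interval of length $\varrho\in[\theta_n,\theta_{n-1}]$ meets at most $2+\varrho a_n/\theta_{n-1}$ of them, and its measure is at most
$$2\theta_n^t+\varrho\,\theta_{n-1}^{t-1}\le3\varrho^t.$$
This proves (b).
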